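# How Many Graphs Does a Kernel Need? Application to Hypernode Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ricatte, Gilleron and Tommasi conjectured that every hypernode graph kernel, that is, every positive semidefinite matrix with zero row sums, is a convex combination of graph kernels. This paper studies how many graphs such a combination needs on $n$ nodes. The conjecture fails in general. We prove that it holds, with $O(n)$ graphs, for connected hypernode graphs of condition number at most $17/15$. This order is optimal, although one graph already has as many parameters as the target. More precisely, consider the kernels whose $n-1$ nontrivial eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le 1/16$, and allow disconnected graphs. The worst-case number of graphs is $O(n^{2/3})$ for $\varepsilon\le cn^{-1/2}\log^{-2}n$ and $\Omega(n/\log n)$ for $\varepsilon\ge Cn^{-1/2}\log^{3/2}n$. It is $\Theta(n)$ for $\varepsilon\ge n^{-1/2+\gamma}$ with $\gamma>0$ fixed. Also, for every fixed condition number, we give kernels that $o(n)$ graphs approximate asymptotically no better than the complete graph does. Finally, with no bound on the condition number, some convex combinations of graph kernels need $\Theta(n^2)$ graphs.

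**Keywords:** Hypernode Graphs, Graph Kernels, Multiple Kernel Learning, Carathéodory Number, Electrical Flows, Lower Bounds.

## 1. Introduction

A graph kernel is the pseudoinverse of a graph Laplacian. When no single graph describes a network well, a learning algorithm can combine the kernels of several graphs, as in Argyriou et al. (2005). It can also use a richer model, such as the hypernode graphs of Ricatte et al. (2014), whose hyperedges join two groups of nodes. Ricatte et al. (n.d., Section 4.1) show that hypernode graph kernels are exactly the positive semidefinite matrices with zero row sums. They conjecture that all of these are convex combinations of graph kernels.

The maximum principle gives a short counterexample (Section 5), but it leaves the practical question open. When a hypernode graph can be replaced by a combination of graphs, how many graphs are needed? Carathéodory's theorem gives $\binom n2$. Counting parameters gives no lower bound, because graph kernels already form a set of full dimension.

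In this paper, we determine the order of this number for well-conditioned kernels. Let $N(n,\varepsilon)$ be its largest value over the kernels whose $n-1$ nontrivial eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$. The graphs may be disconnected and may depend on the target. For $\varepsilon\le1/16$, we prove the following bounds.

| Range of $\varepsilon$ | $N(n,\varepsilon)$ | Proposition |
|---|---|---|
| all $\varepsilon\le 1/16$ | $O(n)$ | 6 |
| $\varepsilon\le cn^{-1/2}\log^{-2}n$ | $O(n^{2/3})$ | 9 |
| $\varepsilon\ge Cn^{-1/2}\log^{3/2}n$ | $\Omega(n/\log n)$ | 12 |
| $\varepsilon\ge n^{-1/2+\gamma}$, with $\gamma>0$ fixed | $\Theta(n)$ | 6 and 12 |

Thus the number of graphs jumps by a polynomial factor within a polylogarithmic window around $n^{-1/2}$. For a fixed condition number, a linear lower bound also holds for every fixed approximation factor better than the trivial one (Proposition 13). Without any conditioning assumption, Carathéodory's bound has the right order (Proposition 15).

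The closest earlier results concern sparsification and embeddings in $\ell_1$. By Batson et al. (2012) and de Carli Silva et al. (2016), a sum of positive semidefinite matrices can be approximated within a factor $1+\delta$ by $O(n/\delta^2)$ reweighted terms. Our combinations are exact. Ball (1990) showed that isometric embeddings in $\ell_1$ can need a quadratic dimension, and Brinkman and Charikar (2005) gave polynomial lower bounds for constant distortion. There, each summand is a line metric with $O(n)$ parameters, whereas our summands are arbitrary graphs. We know of no earlier lower bound growing with $n$, and no earlier subquadratic exact construction, for the present problem.

Our linear construction grows two families of hierarchical clusterings, each of which cancels the sampling error of the other. It uses the sine transform familiar from Krivine (1979). Our lower bound for exact combinations uses the localization of electrical flows, discovered by Schild et al. (2018). We adapt the heat kernel and entropy proof of Gurel-Gurevich et al. (2026) to a pair of graphs, and combine it with Maurey's sampling argument (see Pisier, 1981).

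## 2. Combinations of Graph Kernels

Unless stated otherwise, graphs have node set $V=\{1,\dots,n\}$, with $n\ge2$, and nonnegative weights. We write $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. The operator and Euclidean norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A hypernode graph is *connected* if the null space of its kernel is $\mathrm{Span}(\mathbf 1)$. Its *condition number* is then that of its kernel on $\mathbf 1^\perp$.

**Definition 1** *The* graph number *$g(K)$ is the least number of graph kernels having $K$ as a convex combination, or $\infty$ if there is no such combination. For $0<\varepsilon<1$, we set*
$$\mathcal K(n,\varepsilon)=\{\Pi+E: E=E^T,\ E\mathbf 1=0,\ \|E\|\le\varepsilon\},\qquad N(n,\varepsilon)=\sup_{K\in\mathcal K(n,\varepsilon)}g(K).$$

Graph kernels are closed under positive scaling, so we may replace convex combinations by sums. Up to scaling, $\mathcal K(n,\varepsilon)$ consists of the kernels of connected hypernode graphs with condition number at most $(1+\varepsilon)/(1-\varepsilon)$.

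We use the following theorem of de Carli Silva et al. (2016). If $B$ is a sum of positive semidefinite $n\times n$ matrices $B_r$ and $0<\delta<1$, there are weights $y_r\ge0$, of which $O(n/\delta^2)$ are nonzero, such that
$$B\preceq\sum_r y_rB_r\preceq(1+\delta)B.\tag{1}$$

**Definition 2** *A* limit kernel *is a limit of graph kernels. A symmetric matrix $X$ is* resistive *if $\Pi X\Pi$ is a limit of kernels of connected graphs.*

**Lemma 3** *(a) If $X$ is resistive on a finite set $U$ and $\phi:V\to U$ is any map, then the pullback $X^\phi=(X_{\phi(i)\phi(j)})$ is resistive.*

*(b) If any two sets of a family of subsets of $V$ are nested or disjoint, then every sum $\sum_Sw_S\mathbf 1_S\mathbf 1_S^T$ over this family, with $w_S\ge0$, is resistive.*

**Proof** A connected graph with resistance matrix $R$ has kernel $-\frac12\Pi R\Pi$. Eliminating nodes by a Schur complement gives a connected graph with the same resistances between the remaining nodes (see Dörfler and Bullo, 2013).

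For (a), by continuity, we may assume that $X_{uu}+X_{vv}-2X_{uv}$ is the resistance of a connected graph on $U$. Attach each $i\in V$ to $\phi(i)$ by a new edge of resistance $\delta$, and eliminate $U$. The resulting kernel is $\Pi X^\phi\Pi+\delta\Pi$. Let $\delta\to0$.

For (b), arrange the sets of positive weight in their inclusion forest, and add a common root. Give resistance $w_S$ to the edge above $S$. Map each $i$ to the smallest set containing it, or to the root if there is none, and apply (a). ■

The next lemma removes small errors at the cost of one more graph. Put $c_0=10^{-4}$.

**Lemma 4** *Let $D$ be diagonal with entries in $[1/4,2]$, and let $X$ be symmetric with all $|X_{ij}|<c_0/n$. Then $\Pi(D+X)\Pi$ is the kernel of a connected graph. Moreover, for limit kernels $K_1,\dots,K_m$,*
$$g\big(K_1+\dots+K_m+\Pi(D+X)\Pi\big)\le m+1.$$
*All the graphs can be chosen connected if each $K_r$ comes from a resistive matrix.*

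**Proof** Let $Y=(D+X)^{-1}$. By the Neumann series, the entries of $Y-D^{-1}$ have absolute value at most $\sum_{k\ge1}4^{k+1}c_0^k/n\le32c_0/n$. Hence the entries of $Y\mathbf 1$ lie in $[1/4,5]$. We have
$$(\Pi(D+X)\Pi)^\dagger=Y-\frac{Y\mathbf 1\mathbf 1^TY}{\mathbf 1^TY\mathbf 1}.$$
This matrix has zero row sums, and its off-diagonal entries are at most $32c_0/n-1/(80n)<0$. It is therefore the Laplacian of a connected graph.

For the second claim, replace each $K_r$ by a sufficiently close graph kernel and add the differences to $X$. ■

## 3. Constructions for Well-Conditioned Kernels

### 3.1 Random Cuts with a Prescribed Covariance

**Lemma 5** *Let $X$ be a symmetric matrix of any order, with zero diagonal and $\|X\|\le1/4$. There is a centered random vector $x$ with entries $\pm1$ and covariance $I+X$ such that, for every unit vector $y$, every matrix $B$ and every $u>0$,*
$$\Pr(|y^Tx|>u)\le2e^{-cu^2},$$
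$$\Pr\big(|x^TBx-\mathbb E\,x^TBx|>u\big)\le2\exp\left(-c\min\left\{\frac{u^2}{\|B\|_F^2},\frac{u}{\|B\|}\right\}\right).\tag{2}$$

The proof is in Appendix A. Sampling $O(n)$ such cuts leaves an error of constant operator norm. We shall remove this error by refining the existing cuts, so that the number of graphs does not grow.

### 3.2 A Linear Number of Graphs

**Proposition 6** *Every $K\in\mathcal K(n,1/16)$ is a convex combination of at most $Cn$ kernels of connected graphs.*

**Proof** Write $K=\Pi+E$, and let $E^\circ=E-\mathrm{diag}(E)$. Then $\|E^\circ\|\le1/8$.

For bounded $n$, take $x$ with covariance $I+2E^\circ$. We have
$$K=\tfrac12\mathbb E\,\Pi xx^T\Pi+\Pi\big(I/2+\mathrm{diag}(E)\big)\Pi .$$
Each $xx^T$ is resistive by Lemma 3(b), applied to $xx^T+J$. Lemma 4 then gives a bounded number of graphs. From now on, $n$ is large.

Let $M=An$, where $A$ is a large absolute integer. Put
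$$\tau=2\lfloor(\log_2n)/5\rfloor,\qquad b_t=n2^{-\lfloor t/2\rfloor}.$$
Thus $b_t\ge n^{0.8}/2$ for $t\le\tau+2$. We construct families $\mathcal P_t$, each consisting of $M$ partitions of $V$. Let $(C_t)_{ij}$ count the partitions of $\mathcal P_t$ in which $i$ and $j$ share a block. Quotients of matrices are taken entrywise.

---

**Algorithm 1** Alternating refinement

Let $\mathcal P_0$ and $\mathcal P_1$ consist of one-block partitions. Set $T_0=2ME^\circ$.

**For** $t=0,\dots,\tau$:

1. Draw signs $x_{r,i}$, for $r\le M$ and $i\in V$, by Lemma 5. If $i\ne j$ share a block in the $r$-th partition of $\mathcal P_t$, prescribe the covariance $(T_t/C_t)_{ij}$ for $x_{r,i}$ and $x_{r,j}$. All other off-diagonal covariances are zero.
2. Split each block of the $r$-th partition according to the signs $x_{r,\cdot}$. This gives $\mathcal P_{t+2}$.
3. Set $Y_t=2C_{t+2}-C_t$, then $R_t=Y_t-MI-T_t$, and $T_{t+1}=-4R_t$.

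---

The entry $(Y_t)_{ij}$ is the sum of $x_{r,i}x_{r,j}$ over the partitions of $\mathcal P_t$ in which $i,j$ share a block. Hence $R_t$ has zero diagonal and mean zero. Note that $\mathcal P_{t+1}$ is fixed before the draw at step $t$.

We choose outcomes that maintain three properties:

- (i) every block of $\mathcal P_t$ has size at most $b_t+n^{0.6}$;
- (ii) $|(C_t)_{ij}-Ab_t|\le Ab_t/8+5n^{0.6}$ for $i\ne j$;
- (iii) the restriction of $T_t/C_t$ to each block of $\mathcal P_t$ has norm at most $1/4$.

Property (iii) makes step 1 possible. Properties (i) and (ii) imply that blocks have size at most $2b_t$, and that $Ab_t/2\le(C_t)_{ij}\le2Ab_t$ for $i\ne j$. Initially, (i) and (ii) hold for $t=0,1$, and (iii) holds for $t=0$.

Consider step $t$. Each entry of $R_t$ is a centered quadratic form with $\|B\|\le1$ and $\|B\|_F^2\le M$. By Lemma 5, with probability $1-o(1)$, all entries of $R_t$ and all sums of signs over a block have absolute value at most $n^{0.6}$. This gives (i) for $t+2$. Off the diagonal,
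$$C_{t+2}=(C_t+T_t+R_t)/2 .$$
The entries of $T_0$ are bounded by $M/8$, and those of later $T_t$ by $4n^{0.6}$. Since $C_0=MJ$, property (ii) follows for $t+2$.

For (iii), fix a block $Q$ of $\mathcal P_{t+1}$ and a unit vector $y$ supported on $Q$. Then $y^T(R_t/C_{t+1})y$ is a centered quadratic form in the signs. Its matrix $B$ is block diagonal in $r$. The $r$-th block has entry $y_iy_j/(C_{t+1})_{ij}$ when $i\ne j$ share a block in the $r$-th partition of $\mathcal P_t$, and zero otherwise. Since $(C_{t+1})_{ij}\ge Ab_t/4$, bounding the norm of each block by its Frobenius norm gives $\|B\|\le4/(Ab_t)$. Also,
$$\|B\|_F^2=\sum_{i\ne j}\frac{(C_t)_{ij}\,y_i^2y_j^2}{(C_{t+1})_{ij}^2}\le\frac{32}{Ab_t}.$$
By (2), the form exceeds $1/32$ in absolute value with probability at most $2e^{-cAb_t}$.

Take a $1/4$-net of the unit sphere of $\mathbb R^Q$ with at most $9^{2b_t}$ points. There are at most $Mn$ blocks $Q$. For $A$ large enough, a union bound shows that, with probability $1-o(1)$, every restriction of $R_t/C_{t+1}$ to such a block has norm at most $1/16$. This is (iii) for $t+1$. We fix an outcome with all these properties and continue.

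It remains to add up the steps. The errors telescope:
$$Y:=\frac1{2M}\sum_{t=0}^{\tau}4^{-t}Y_t=\frac12\sum_{t=0}^{\tau}4^{-t}I+E^\circ+\frac{4^{-\tau}}{2M}R_\tau .$$
Therefore $K=\Pi Y\Pi+\Pi(D+X)\Pi$, where
$$D=I+\mathrm{diag}(E)-\frac12\sum_{t=0}^\tau4^{-t}I,\qquad X=-\frac{4^{-\tau}}{2M}R_\tau .$$
The diagonal entries of $D$ lie between $15/16-2/3>1/4$ and $2$. The entries of $X$ are $O(n^{-1.2})$.

Now substitute $Y_t=2C_{t+2}-C_t$ in $Y$. The matrices $C_0,C_1$ are multiples of $J$, and every $C_t$ with $t\ge2$ gets a positive coefficient. For a fixed $r$ and a fixed parity of $t$, the $r$-th partitions refine one another. By Lemma 3(b), $Y$ is a multiple of $J$ plus $2M$ resistive matrices. Lemma 4 gives $2M+1$ connected graphs. ■

The same order applies to any combination of graph kernels after a fixed amount of regularization.

**Corollary 7** *If $g(K)<\infty$ and $0<\delta\le1$, then $g(K+\delta\|K\|\Pi)\le Cn/\delta^2$.*

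**Proof** By (1), some sum $K'$ of $O(n/\delta^2)$ graph kernels satisfies $\|K-K'\|\le\delta\|K\|/16$. Apply Proposition 6, after scaling, to $K-K'+\delta\|K\|\Pi$. ■

### 3.3 Fewer Graphs below the Threshold

For smaller $\varepsilon$, we can use dense graphs on the blocks of a partition. The partitions will be the parallel classes of lines and planes in $\mathbb F_q^3$. The following estimate is proved in Appendix B.

**Lemma 8** *Let $q$ be prime. Let $F$ be a symmetric matrix of order $q^3$ with zero row sums, entries bounded by $2q\sigma$ in absolute value, and rows of norm at most $2q^{3/2}\sigma$. Its indices can be identified with $\mathbb F_q^3$ so that $s(S,S')=\mathbf 1_S^TF\mathbf 1_{S'}$ satisfies*

- *$|s(S,S')|\le Cq^3\sigma\log q$ for any two affine lines or any two affine planes, possibly equal;*
- *$|s(S,S')|\le Cq\sigma\log^2q$ for any two disjoint affine lines.*

**Proposition 9** *There is $c_1>0$ such that $N(n,\varepsilon)\le Cn^{2/3}$ whenever $\varepsilon\le c_1/(\sqrt n\log^2n)$.*

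**Proof** By Proposition 6, we may assume that $n$ is large. Let $K=\Pi+E\in\mathcal K(n,\varepsilon)$. Put $\sigma=\varepsilon/\sqrt n$, and choose a prime $q$ with $n\le q^3\le8n$.

Call a pair $i\ne j$ *large* if $|E_{ij}|>q\sigma$. Rows of $E$ have norm at most $\varepsilon$, so each node lies in at most $n/q^2\le q$ large pairs. Greedy coloring splits these pairs into at most $4q$ matchings, on each of which $E$ has constant sign.

For a negative matching, $\sum|E_{ij}|(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ is the kernel of a weighted matching. For a positive one, $\sum E_{ij}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T$ is resistive by Lemma 3(b). Together, these matrices reproduce the large entries. They also contribute a diagonal matrix $D_0$, whose entries are at most $\varepsilon^2/(q\sigma)\le q^2\sigma$.

Let $F_0$ contain the remaining off-diagonal entries of $E$, padded with zeros to order $q^3$. Since $E\mathbf 1=0$, its row sums are bounded by $\varepsilon+q^2\sigma\le2q^2\sigma$. Centering its rows and columns therefore changes each entry by at most $6\sigma/q$. The resulting matrix $F$ satisfies the hypotheses of Lemma 8, and we use the identification given there.

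For a linear subspace $U\subseteq\mathbb F_q^3$, let $P_U$ be the operator that averages over its cosets. Let $\ell$ and $H$ range over the subspaces of dimension one and two. We claim that
$$F=\sum_\ell P_\ell FP_\ell-q\sum_HP_HFP_H .\tag{3}$$
Indeed, expand $F$ in pairs of characters. Only nonzero frequencies $\xi,\eta$ occur, and $P_UFP_U$ keeps the terms in which both frequencies annihilate $U$. Independent frequencies annihilate one $\ell$ and no $H$. Proportional frequencies annihilate $q+1$ subspaces $\ell$ and one $H$. In both cases, the total coefficient in (3) is one.

Similarly, $\sum_\ell P_\ell=(q+1)I$ and $\sum_HP_H=I$ on $\mathbf 1^\perp$. Hence the $2(q^2+q+1)$ matrices
$$X_\ell=\frac{P_\ell}{4(q+1)}+P_\ell FP_\ell,\qquad X_H=\frac{P_H}4-qP_HFP_H$$
sum to $I/2+F$, up to a multiple of $J$.

The matrix $4q(q+1)X_\ell$ is the pullback of $I+4(1+1/q)\,s$ from the $q^2$ cosets of $\ell$. The matrix $4q^2X_H$ is the pullback of $I-4s/q$ from the $q$ cosets of $H$. We have $q^3\sigma\log^2q\le8c_1$. For $c_1$ small, Lemma 8 shows that these two smaller matrices have diagonal entries in $[1/4,2]$. Their off-diagonal entries have absolute value less than $c_0/q^2$ and $c_0/q$, respectively. By Lemmas 4 and 3(a), the restrictions of $X_\ell$ and $X_H$ to $V$ are resistive.

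Center these restrictions and the matching matrices by $\Pi$, and subtract them from $K$. What remains is $\Pi(I/2+\mathrm{diag}(E)-D_0)\Pi$. Lemma 4 gives
$$g(K)\le4q+2(q^2+q+1)+1=O(n^{2/3}).\qquad■$$

## 4. Lower Bounds for Well-Conditioned Kernels

### 4.1 Short Descriptions of Graph Kernels

A sparse approximation of a graph determines its kernel only within a constant factor. We show that it also supplies a small dictionary in which the kernel has an accurate expansion with small coefficients. This rests on the following localization inequality, proved in Appendix C.

**Lemma 10** *Let $\widetilde L\preceq L$ be Laplacians of connected graphs on the same $n$ nodes. For an edge $e=\{i,j\}$ of $\widetilde L$ with weight $\widetilde w_e$, put $\nabla_e=\sqrt{\widetilde w_e}\,(\mathbf e_i-\mathbf e_j)$. For all positive numbers $a_e$,*
$$\sum_{e,f}a_ea_f\,|\nabla_e^TL^\dagger\nabla_f|\le2\log n\sum_ea_e^2 .$$

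**Lemma 11** *There is a family of at most $n^{Cn}$ dictionaries, each consisting of at most $Cn$ unit vectors, with the following property. For every graph kernel $K$ with $\|K\|\le2$, there are a dictionary $\mathcal D$ in the family and coefficients $\alpha_{uv}$ such that*
$$\Big\|K-\sum_{u,v\in\mathcal D}\alpha_{uv}uv^T\Big\|\le n^{-3},\qquad\sum_{u,v}|\alpha_{uv}|\le8\log n\,\big(\mathrm{Tr}\,K+n^{-2}\big).$$

**Proof** Add $n^{-6}$ to the resistance of every edge. Call the new Laplacian $L'$ and its kernel $K'$. The components do not change. An electrical flow with demand $y$ is acyclic, so it carries at most $\|y\|_1/2$ on each edge. Since electrical flows minimize energy, we obtain
$$K\preceq K'\preceq K+n^{-3}I .$$
The weights of $L'$ are at most $n^6$, and its nonzero eigenvalues are at least $1/3$.

By (1), there is a reweighted subgraph with $O(n)$ edges whose Laplacian lies between $L'/4$ and $L'/2$. Round its weights up to multiples of $1/(6n)$. This adds a Laplacian of norm at most $1/6$ whose range lies in that of $L'$. The result $\widetilde L$ therefore satisfies
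$$L'/4\preceq\widetilde L\preceq L'.$$
Its weights are at most $n^7$, so there are at most $n^{Cn}$ possibilities for $\widetilde L$.

Put $\widetilde K=\widetilde L^\dagger$ and $a_e=\|\widetilde K\nabla_e\|$. Let $\mathcal D$ consist of the vectors $\widetilde K\nabla_e/a_e$. We have
$$K'=\widetilde K\widetilde LK'\widetilde L\widetilde K=\sum_{e,f}(\nabla_e^TK'\nabla_f)\,(\widetilde K\nabla_e)(\widetilde K\nabla_f)^T ,$$
and $\sum_ea_e^2=\mathrm{Tr}\,\widetilde K\le4\,\mathrm{Tr}\,K'$. Terms with $e,f$ in different components vanish. Lemma 10, applied to each component, gives the bound on the coefficients. ■

### 4.2 Exact Combinations

**Proposition 12** *There is $c>0$ such that, for all $n\ge2$ and $0<\varepsilon\le1/16$,*
$$N(n,\varepsilon)\ \ge\ \frac{cn}{\log n}\,\log\frac{c\,\varepsilon\sqrt n}{\log^{3/2}n}.$$

**Proof** Put $M=N(n,\varepsilon)$. By decreasing $c$, we may assume that $n$ is large and $M\le n$. We first cover $\mathcal K(n,\varepsilon)$ by few Frobenius balls.

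Let $K=K_1+\dots+K_M\in\mathcal K(n,\varepsilon)$, where the $K_r$ are graph kernels. Each has norm at most $2$, and their traces sum to at most $2n$. Choose their dictionaries $\mathcal D_1,\dots,\mathcal D_M$ by Lemma 11, and put $R=24n\log n$. Then $K$ is within Frobenius distance $1$ of the convex hull of
$$\{0\}\cup\{\pm R\,uv^T:\ u,v\in\mathcal D_r,\ r\le M\}.$$

This set has $O(n^3)$ elements, each of Frobenius norm at most $R$. A point of its convex hull is the mean of a random element of the set. The average of $k$ independent copies has mean squared error at most $R^2/k$. Take $k=\lceil n^2/\log n\rceil$. Then some such average is within distance
$$\rho=25\log^{3/2}n$$
of $K$. Counting the dictionaries and the averages, we have covered $\mathcal K(n,\varepsilon)$ by at most
$$n^{CnM}(Cn^3)^k\le\exp(CMn\log n+Cn^2)\tag{4}$$
balls of radius $\rho$.

Now put $d=\binom n2$. Let $W$ be a symmetric matrix of order $n-1$ whose $d$ free entries are independent and uniform in $[-1,1]$. For some absolute $C_1$, we have $\|W\|\le C_1\sqrt n$ with probability at least $1/2$ (see Vershynin, 2018, Section 4.4). Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. With probability at least $1/2$,
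$$\Pi+\frac{\varepsilon}{C_1\sqrt n}UWU^T\in\mathcal K(n,\varepsilon).$$

If this matrix lies in a given ball of radius $\rho$, then the free entries of $W$ lie in a given Euclidean ball of radius $C_1\rho\sqrt n/\varepsilon$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(Cr/\sqrt d)^d$. So (4) gives
$$\frac12\le\exp(CMn\log n+Cn^2)\left(\frac{C\rho}{\varepsilon\sqrt n}\right)^d .$$
Taking logarithms proves the claim. ■

Together with Propositions 6 and 9, this proves the table in the introduction.

### 4.3 Approximate Combinations

If a connected hypernode graph has kernel $K$ and condition number $\kappa$, then the complete graph kernel $\|K\|\Pi$ lies between $K$ and $\kappa K$. Any fixed improvement of this factor can require a linear number of graphs.

**Proposition 13** *Fix $\kappa>\kappa'\ge1$. There is $\theta>0$ such that, for all large $n$, some connected hypernode graph of condition number $\kappa$ has a kernel $K$ for which*
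$$K\preceq K'\preceq\kappa'K\quad\Longrightarrow\quad g(K')\ge\theta n .$$

**Proof** Let $Q$ project onto a uniformly random subspace of $\mathbf 1^\perp$ of dimension $\lceil(n-1)/2\rceil$. Put
$$K=\Pi+(\kappa-1)Q,\qquad Z=2Q-\Pi,\qquad\eta=\frac{\kappa-\kappa'}{12\kappa^2}.$$

We begin with the usual restricted isometry argument (see Baraniuk et al., 2008). For a fixed unit vector $y$ and large $n$, concentration of random projections gives $\Pr(|y^TZy|>\eta/2)\le2e^{-c\eta^2n}$. Choose $\beta>0$ small in terms of $\eta$, and put $s=\lceil\beta n\rceil$. A union bound over $\binom n{2s}9^{2s}$ net points gives a choice of $Q$ for which all principal submatrices of $Z$ of order $2s$ have norm at most $\eta$. Fix this choice.

Sort the coordinates of a vector $h$ by decreasing absolute value, and split them into groups of size $s$. The norms of the groups sum to at most $\|h\|+\|h\|_1/\sqrt s$. Consequently,
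$$|h^TZh|\le2\eta\|h\|^2+\frac{2\|h\|_1^2}{\beta n}.\tag{5}$$

Let $K_0=L^\dagger$ be a graph kernel with $\|K_0\|\le\kappa^2$. Let $P$ project onto the null space of $L$, and put $h_{t,i}=(e^{-tL}-P)\mathbf e_i$. Then
$$K_0=2\int_0^\infty\sum_ih_{t,i}h_{t,i}^T\,dt .$$
Each $h_{t,i}$ is a difference of two probability vectors. In (5), we use $\|h_{t,i}\|_1\le2$ for $t\le t_0$, and $\|h_{t,i}\|_1^2\le n\|h_{t,i}\|^2$ for $t>t_0$. This gives
$$\mathrm{Tr}(ZK_0)\le2\eta\,\mathrm{Tr}\,K_0+\frac2\beta\left(8t_0+e^{-2t_0/\kappa^2}\,\mathrm{Tr}\,K_0\right)\le3\eta\,\mathrm{Tr}\,K_0+\frac{16t_0}\beta ,$$
where $t_0$ is large in terms of $\kappa$ and $\kappa'$ only.

Suppose that $K\preceq K'\preceq\kappa'K$ and that $K'$ is a sum of $M$ graph kernels. Each summand has norm at most $\kappa^2$, so
$$\mathrm{Tr}(ZK')\le(\kappa-\kappa')n/4+16t_0M/\beta .$$
On the other hand,
$$\mathrm{Tr}(ZK')=\mathrm{Tr}(QK')-\mathrm{Tr}((\Pi-Q)K')\ge(\kappa-\kappa')(n-1)/2 .$$
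Hence $M\ge\theta n$ for large $n$. ■

## 5. Kernels with Large Condition Number

### 5.1 The Conjecture Needs a Restriction

**Proposition 14** *For every $n\ge3$, some connected hypernode graph of condition number $16$ has a kernel $K$ with $g(K)=\infty$.*

**Proof** Let $L$ be a graph Laplacian, let $S$ be the component of a node $i$, and put $f=L^\dagger\mathbf e_i$. Then $Lf=\mathbf e_i-\mathbf 1_S/|S|$ is negative on $S\setminus\{i\}$, so $f$ attains its maximum on $S$ at $i$. Also, $f$ sums to zero on $S$ and vanishes elsewhere. Thus every graph kernel, and every sum of graph kernels, satisfies $K_{ij}\le K_{ii}$.

Take $v=(1,2,-3,0,\dots,0)^T$ and $K=vv^T+\frac{14}{15}\Pi$. Its condition number is $16$, and $K_{12}-K_{11}=1/15$. ■

### 5.2 Combinations that Need Quadratically Many Graphs

**Proposition 15** *The largest finite value of $g(K)$, over kernels of connected hypernode graphs on $n$ nodes, is $\Theta(n^2)$.*

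**Proof** Carathéodory's theorem for cones gives the upper bound $\binom n2$. For the lower bound, we may assume that $n$ is large.

We first describe the range of a limit kernel $K=\lim L_m^\dagger$. After passing to a subsequence, all the graphs have the same components. Divide each component into *blocks*, where two nodes share a block if their resistance tends to zero. We claim that
$$\mathrm{Range}(K)=\{f: f\text{ is constant on blocks and sums to zero on each component}\}.\tag{6}$$
The null space of $K$ contains the component indicators and the differences $\mathbf e_i-\mathbf e_j$ within blocks, which gives one inclusion. Conversely, the weight of an edge is at most the reciprocal of the resistance between its ends. So weights between distinct blocks stay bounded, and $f^TL_mf$ stays bounded for every $f$ on the right side of (6). The inequality $(f^Ty)^2\le(f^TL_mf)(y^TL_m^\dagger y)$ then shows that $f$ is orthogonal to the null space of $K$.

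Next, let $u,v\in\mathbb R^k$ be nonzero vectors with zero sums. The polynomial $(u^Tx)(v^Tx)$ does not vanish identically on $\{\pm1\}^k$. Otherwise $uv^T+vu^T$ would be diagonal with zero row sums, and hence zero. As the polynomial has degree at most two, it is nonzero on at least a quarter of the cube.

Its support is the complement of two hyperplanes, and such sets form a class of VC dimension $O(k)$. By Haussler and Welzl (1987), in a class of VC dimension $d$, all sets of measure at least $1/4$ are met by some $O(d)$ points. So, with $k=\lfloor cn\rfloor$, there is a list of $\lfloor n/2\rfloor$ points of the cube that meets all these supports.

Let the rows of the $n\times k$ matrix $H$ be these points and their negatives, with one zero row if $n$ is odd. Then $H$ is injective on vectors with zero sum. Their image $\mathcal W$ has two properties. No two nonzero vectors of $\mathcal W$ have disjoint supports, and the set of values of every vector of $\mathcal W$ is symmetric about zero.

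It follows that a limit kernel with range in $\mathcal W$ has rank at most one. Indeed, by (6), two components with at least two blocks each would give two vectors with disjoint supports. A component with at least three blocks would give a vector with two distinct positive values and only one negative value. By (6) again, there are finitely many rank-one limit kernels up to scaling.

For $a<b\le k$, the vector $v_{ab}=H(\mathbf e_a-\mathbf e_b)$ has zero sum and values in $\{0,\pm2\}$. The matrix $v_{ab}v_{ab}^T$ is a limit kernel: apply Lemma 3(b) on the support of $v_{ab}$, and leave the other nodes isolated. These $\binom k2$ matrices are linearly independent, because the Laplacians of single edges on $k$ nodes are. Hence some positive combination $K_0$ of them lies outside all the spans of fewer than $\binom k2$ rank-one limit kernels.

Every positive semidefinite summand of $K_0$ has range in $\mathcal W$. So $K_0$ is not a sum of fewer than $\binom k2$ limit kernels. The set of such sums is closed, since each summand is bounded by the sum. Therefore $g(K_0+\delta\Pi)\ge\binom k2$ for small $\delta>0$. This graph number is finite by Lemma 4, and $K_0+\delta\Pi$ is the kernel of a connected hypernode graph. ■

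## 6. Conclusion

We have shown that the conjecture of Ricatte, Gilleron and Tommasi holds for connected hypernode graphs of condition number at most $17/15$, and that the worst case in this class needs $\Theta(n)$ graphs. The linear cost persists for kernels polynomially close to that of the complete graph, and it drops by a polynomial factor near $\varepsilon=n^{-1/2}$.

Several questions remain. We have not determined the order of $N(n,\varepsilon)$ below the threshold, or the logarithmic factors at the threshold. The construction of Proposition 9 uses disconnected graphs, and we do not know whether they can be avoided. Finally, the supremum of the condition numbers for which the conjecture holds for every $n$ lies between $17/15$ and $16$. We have not tried to optimize either constant.

## References

Radosław Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20, 2015.

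Andreas Argyriou, Mark Herbster, and Massimiliano Pontil. Combining graph Laplacians for semi-supervised learning. In *Proceedings of NIPS*, 2005.

Keith Ball. Isometric embedding in $\ell_p$-spaces. *European Journal of Combinatorics*, 11, 1990.

Richard Baraniuk, Mark Davenport, Ronald DeVore, and Michael Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

Joshua Batson, Daniel Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

Bo Brinkman and Moses Charikar. On the impossibility of dimension reduction in $\ell_1$. *Journal of the ACM*, 52, 2005.

Marcel de Carli Silva, Nicholas Harvey, and Cristiane Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 12, 2016.

Florian Dörfler and Francesco Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60, 2013.

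Ori Gurel-Gurevich, Asaf Nachmias, and Sushant Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

David Haussler and Emo Welzl. $\varepsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 1987.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Jean-Louis Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Thomas Ricatte, Rémi Gilleron, and Marc Tommasi. Hypernode graphs for spectral learning on binary relations over sets. In *Proceedings of ECML-PKDD*, 2014.

Thomas Ricatte, Rémi Gilleron, and Marc Tommasi. Spectral learning with hypernode graphs: Application to skill rating for multiple players games. Manuscript, n.d.

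Aaron Schild, Satish Rao, and Nikhil Srivastava. Localization of electrical flows. In *Proceedings of SODA*, 2018.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proof of Lemma 5

We use two standard concentration results (see Vershynin, 2018, Chapter 5). A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. By Talagrand's inequality, the same holds for a convex $1$-Lipschitz function of independent variables in $[-1,1]$. Adamczak (2015) proved that a centered random vector satisfying this bound for all convex $1$-Lipschitz functions also satisfies (2), with another constant.

**Proof** Put $\Sigma=I+\sin(\pi X/2)$, with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so
$$\|\Sigma-I\|\le\sinh(\pi/8)<1/2 .$$
Take independent centered Gaussian vectors $z$ and $\xi$ with covariances $\Sigma-I/2$ and $I/2$. Put $x=\mathrm{sign}(z+\xi)$. This vector is centered, and $\mathbb E\,x_ix_j=\frac2\pi\arcsin\Sigma_{ij}=X_{ij}$ for $i\ne j$.

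Let $f$ be convex and $1$-Lipschitz, and put $\bar f(z)=\mathbb E[f(x)\mid z]$. Given $z$, the signs are independent. By Talagrand's inequality, $f(x)-\bar f(z)$ has a subgaussian tail and conditional variance at most $C$. Differentiating the Gaussian density gives
$$\nabla\bar f(z)=2\,\mathbb E\big[(f(x)-\bar f(z))\,\xi\mid z\big].$$
By Cauchy–Schwarz in each direction, $\|\nabla\bar f\|\le C$. The covariance of $z$ has norm at most one, so $\bar f(z)-\mathbb Ef(x)$ also has a subgaussian tail. Hence
$$\Pr(|f(x)-\mathbb Ef(x)|>u)\le2e^{-cu^2}.$$
Linear functions give the first bound of the lemma, and Adamczak's theorem gives (2). ■

## Appendix B. Proof of Lemma 8

We use Bernstein's inequality, which remains valid for sampling without replacement by Hoeffding (1963, Theorem 4). Consider a population whose values are bounded by $b$ in absolute value and have mean square at most $v$. Except with probability $q^{-20}$, a sum of $k$ samples differs from its mean by at most
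$$C\big(\sqrt{kv\log q}+b\log q\big).\tag{7}$$

**Proof** Choose the identification uniformly at random. A fixed line or plane $S$ then corresponds to a uniform set of $q$ or $q^2$ indices. Put $y_S=F\mathbf 1_S$.

Each row of $F$ has mean zero and mean square at most $4\sigma^2$. By (7) and a union bound, we may assume that, for all lines and planes,
$$\|y_S\|_\infty\le Cq\sigma\log q .\tag{8}$$
Summing at most $q^2$ coordinates gives the first claim.

Let $S$ be a line. The columns of $F$ sum to zero, so two distinct random columns have a nonpositive expected inner product. Hence $\mathbb E\|y_S\|^2\le4q^4\sigma^2$. Replacing one index of $S$ changes $\|y_S\|$ by at most $4q^{3/2}\sigma$. Expose the $q$ indices one at a time and apply Azuma's inequality. Except with probability $q^{-20}$,
$$\|y_S\|^2\le Cq^4\sigma^2\log q .\tag{9}$$

Now condition on a choice of the indices of $S$ for which $y_S$ satisfies (8) and (9). A line $S'$ disjoint from $S$ corresponds to a uniform $q$-subset of the other $q^3-q$ indices. On these indices, $y_S$ has mean square at most $Cq\sigma^2\log q$. Since $y_S$ has total sum zero, (8) bounds its mean there by $C\sigma(\log q)/q$. Thus (7) gives
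$$|\mathbf 1_{S'}^Ty_S|\le Cq\sigma\log^2q$$
except with probability $q^{-20}$. There are fewer than $q^{12}$ exceptional events in the whole proof, so some identification avoids all of them. ■

## Appendix C. Proof of Lemma 10

The case $\widetilde L=L$ is the localization bound of Gurel-Gurevich et al. (2026), which sharpens that of Schild et al. (2018). To handle two graphs, we pass through the energy of $\sqrt h$, which can be compared using $\widetilde L\preceq L$.

**Proof** Normalize so that $\sum_ea_e^2=1$. Then $\mu_i=\frac12\sum_{e\ni i}a_e^2$ is a positive probability vector. Put
$$D=\mathrm{diag}(\mu),\qquad H_t=e^{-tD^{-1}L}D^{-1}.$$
The matrix $H_t$ is symmetric, has positive entries for $t>0$, and tends to $J$ as $t\to\infty$. It satisfies $H_tDH_t=H_{2t}$. Each column $h_{t,v}$ is a probability density with respect to $\mu$.

For $y\perp\mathbf 1$, integrating the heat equation gives $L\int_0^\infty H_ty\,dt=y$. Hence
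$$\nabla_e^TL^\dagger\nabla_f=2\int_0^\infty\sum_v\mu_v\,(\nabla_e^Th_{t,v})(\nabla_f^Th_{t,v})\,dt .$$
The sum in the lemma is therefore at most
$$2\sum_v\mu_v\int_0^\infty\Big(\sum_ea_e|\nabla_e^Th_{t,v}|\Big)^2dt .\tag{10}$$

Let $h$ be a positive probability density with respect to $\mu$. Factor each difference $h_i-h_j$ as a difference of squares, and apply Cauchy–Schwarz:
$$\begin{aligned}\Big(\sum_ea_e|\nabla_e^Th|\Big)^2&\le\big(\sqrt h^{\,T}\widetilde L\sqrt h\big)\sum_{e=\{i,j\}}2a_e^2(h_i+h_j)\\&=4\sqrt h^{\,T}\widetilde L\sqrt h\ \le\ 4\sqrt h^{\,T}L\sqrt h\ \le\ h^TL\log h .\end{aligned}$$
The last step uses $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$ on each edge of $L$.

For $h=h_{t,v}$, the quantity $h^TL\log h$ is minus the time derivative of $\sum_i\mu_ih_i\log h_i$. This entropy equals $\log(1/\mu_v)$ at $t=0$ and tends to zero. So (10) is at most
$$2\sum_v\mu_v\log(1/\mu_v)\le2\log n .\qquad■$$
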